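# Your Transformer May Not Know Where It Is: Relative Positional Encoding and the Ergodic Hierarchy

Claude

*Autonomous unpublished manuscript*

## Abstract

Luo et al. (2022) proved that Transformers with Relative Positional Encoding (RPE) are not universal approximators, because they map constant sequences to constant sequences. This leaves open whether typical inputs are affected. We determine exactly how far the obstruction extends when one network is used at all lengths and its input comes from a stationary ergodic source.

For each of six classes of encodings there is a dichotomy. Either no network, of any depth or width, estimates the normalized position $i/n$ better than a constant, or the class approximates every continuous function of $i/n$ and the local context. The dividing lines are those of ergodic theory. T5, ALiBi, Shaw's encoding, Transformer-XL and RoPE fail on every source. With arbitrary bounded biases, failure occurs exactly on the weakly mixing sources. With biases bounded above, it occurs exactly on the mixing sources. With unrestricted biases, or with DeBERTa, only constant sources remain.

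We also let the weights depend on $n$. On i.i.d. tokens, Transformers with bounded width, weights and additive biases need depth $\Theta(\sqrt{\log n})$ to estimate $i/n$. One layer of the URPE attention of Luo et al. computes it exactly.

## 1 Introduction

A Transformer learns about token order through its positional encoding. Relative Positional Encoding (RPE) makes the attention score between positions $i$ and $j$ depend on the offset $j-i$ [5, 9, 15–18]. A major attraction of this design is that the same parameters can be used at every sequence length.

Luo et al. [13] found a limit to its power. Softmax attention is an average, so identical input tokens produce identical outputs, whatever the encoding. They removed the obstruction by multiplying the attention matrix entrywise by a Toeplitz matrix, and called the result URPE. Furuya, de Hoop and Peyré [6] recently extended the obstruction to a general class of networks used across lengths. Both arguments need a constant input. They say nothing about the random sequences in the experiments of [13], and a single start token invalidates them.

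We show that the obstruction is much broader. Under a mild condition on the encoding, averaging preserves *stationarity*, and constancy is only the simplest case. We then show by explicit constructions that our conditions on the input cannot be weakened. Call a class of networks *blind* on a source if, at large lengths, it does no better on position-dependent targets than a predictor that ignores position. The results are summarized below.

| Class | Encodings allowed | Blind exactly on |
|---|---|---|
| $\Omega_{\rm std}$ | T5 buckets, ALiBi, Shaw, Transformer-XL, RoPE | all sources |
| $\Omega_{\rm bd}$ | these, and any bounded bias | weakly mixing sources |
| $\Omega_{\rm reg}$ | these, and any regular bias (e.g., bounded above) | mixing sources |
| $\Omega_{\rm all}$ | these, and any Toeplitz bias | constant sources |
| $\Omega_{\rm DeB}$ | the first row, and DeBERTa | constant sources |
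| $\Omega_{\rm URPE}$ | the first row, and URPE | no source |

On every source not listed in its row, a class is universal for functions of $i/n$ and the local context. In particular, DeBERTa separates from the other three encodings considered in [13] already on i.i.d. tokens.

Section 2 sets up the model. Section 3 proves the negative half of the table, and Section 4 gives the positive half. Section 5 gives tight depth bounds when the weights may depend on the length. Sections 6 and 7 discuss earlier work and conclude.

## 2 Preliminary

A network $g$ embeds tokens from a finite vocabulary $\Sigma$ in $\mathbb R^d$, applies finitely many blocks, and ends with a continuous tokenwise readout. A block adds the outputs of finitely many heads to the state and then applies a continuous tokenwise map. Until Section 5, no parameter depends on the length $n$.

**Transformer with Relative Positional Encoding.** On states $h_1,\dots,h_n$, a head returns

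$$
\mathrm{Head}(h)_i=\frac{\sum_{j=1}^nK_{j-i}(h_i,h_j)\,v(h_j)}{\sum_{j=1}^nK_{j-i}(h_i,h_j)},\qquad
K_k(x,y)=w_k\exp\big\langle q(x),\,r_k+R^k\kappa(y)\big\rangle. \tag{1}
$$

The maps $q,\kappa,v$ are continuous, $(r_k)_{k\in\mathbb Z}$ is a bounded sequence of vectors, and $R$ is orthogonal. We call the inner product the *score*. The *weights* are $w_k=e^{b_k}$, where the *bias* $b_k$ lies in $[-\infty,\infty)$ and $b_0$ is finite. A head is *additive* if $R=I$.

The negative results hold in this generality. The constructions use only affine $q,\kappa,v$ and ReLU feed-forward layers.

A head is *standard* if its encoding has bounded variation:

$$\sum_k|w_{k+1}-w_k|+\sum_k|r_{k+1}-r_k|<\infty .$$

This covers T5's buckets [16], ALiBi [15], RoPE [18], and Shaw's clipped encoding [17] in the score-only form used in [13]. It also covers the encoding of Transformer-XL [5], whose sinusoids are rotations of a fixed vector and can be absorbed into $R^k\kappa$. Causal and sliding-window masks are allowed.

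A weight sequence is *regular* if

$$w_k\Big/\sum_{l\text{ between }0\text{ and }k}w_l\longrightarrow0\qquad(|k|\to\infty),\tag{2}$$

where the sum includes both endpoints. Every bias that is bounded above is regular: on each side, either the denominator diverges or $w_k\to0$. So is $b_k=|k|^a$ for $0<a<1$.

The class $\Omega_{\rm std}$ consists of the networks whose heads are all standard. Each other class allows one more kind of head:

- $\Omega_{\rm bd}$: additive heads with $\sup_k|b_k|<\infty$.
- $\Omega_{\rm reg}$: additive heads with regular weights.
- $\Omega_{\rm all}$: all additive heads.
- $\Omega_{\rm DeB}$: standard additive heads with DeBERTa's extra score $\langle s_k,\kappa(y)\rangle$ [9].
- $\Omega_{\rm URPE}$: standard heads whose normalized attention weights are multiplied by $c_{j-i}$ [13].

In the last two classes, $s_k$ and $c_k$ are clipped, meaning constant for large positive $k$ and for large negative $k$.

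**Theorem 1** (informal [13]). *Without the URPE multiplier, a Transformer with RPE gives the same output at all positions of a constant input. It is therefore not a universal approximator in the uniform norm.*

**Sources.** A *source* is a stationary ergodic process $X=(X_k)_{k\in\mathbb Z}$ with values in $\Sigma$. The network receives $X_{1:n}$. Let $T$ be the shift. For a function $f$ on $\Sigma^{\mathbb Z}$, write $f_k=f(T^kX)$ and $Uf=f\circ T$. The operator $U$ is unitary on $L^2$. A function is *local* if it depends on finitely many coordinates. Local functions are dense in $L^2$.

The source is *mixing* if $\langle U^kf,f'\rangle\to0$ as $|k|\to\infty$ for all mean-zero $f,f'\in L^2$. It is *weakly mixing* if the Cesàro averages of $|\langle U^kf,f'\rangle|$ tend to zero. It is *constant* if $X_0$ is deterministic. We have

$$\text{constant}\subsetneq\text{mixing}\subsetneq\text{weakly mixing}\subsetneq\text{all sources}.$$

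The three gaps contain, respectively, nonconstant i.i.d. tokens, symbolic codings of Chacon's transformation [3], and nonconstant periodic words with a random phase.

For $|\lambda|=1$, let $\Pi_\lambda$ be the orthogonal projection onto $\ker(\lambda U-I)$. We use two classical facts [19, Chapter 1].

- **Mean ergodic theorem.** For either sign, $N^{-1}\sum_{k=0}^{N-1}(\lambda U)^{\pm k}f\to\Pi_\lambda f$ in $L^2$. Moreover, $\Pi_1f=\mathbb Ef$.
- **Spectral criterion.** A source is weakly mixing if and only if $\Pi_\lambda=0$ for every $\lambda\ne1$.

**Targets.** A *target* is a real function $\Phi(t,X)$ that is continuous in $t\in[0,1]$ and depends on a fixed finite set of coordinates of $X$. Put $\bar\Phi(X)=\int_0^1\Phi(t,X)\,dt$ and

$$
\mathrm{Err}_n(g,\Phi)=\frac1n\sum_{i=1}^n\mathbb E\big(g(X_{1:n})_i-\Phi(i/n,T^iX)\big)^2,\qquad
V(\Phi)=\int_0^1\mathbb E\big(\Phi(t,X)-\bar\Phi(X)\big)^2dt .
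$$

Thus $V(\Phi)$ is the limiting error of the best predictor that ignores position. The *clock* $\Phi(t,X)=t$ is the normalized Position Identification task of [13]. It has $V=1/12$.

A class $\Omega$ is **blind** on a source if $\liminf_n\mathrm{Err}_n(g,\Phi)\ge V(\Phi)$ for all $g\in\Omega$ and all targets $\Phi$. It is **universal** on the source if $\inf_{g\in\Omega}\liminf_n\mathrm{Err}_n(g,\Phi)=0$ for all targets $\Phi$.

## 3 Transformers with RPE are Blind on Mixing Inputs

We say that a limit holds *in the bulk* if it holds as $\min(i,n-i)\to\infty$.

**Theorem 2.** *Assume one of the following:*

1. *$g\in\Omega_{\rm std}$, and the source is arbitrary;*
2. *$g\in\Omega_{\rm bd}$, and the source is weakly mixing;*
3. *$g\in\Omega_{\rm reg}$, and the source is mixing.*

*Then there is a bounded measurable function $G$ such that*

$$\mathbb E\,\big|g(X_{1:n})_i-G(T^iX)\big|\to0\quad\text{in the bulk}.\tag{3}$$

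*Consequently, $\mathrm{Err}_n(g,\Phi)\to V(\Phi)+\mathbb E(G-\bar\Phi)^2$ for every target, and the class is blind. These conclusions remain true if a bounded number of tokens at each end are replaced by arbitrary special tokens.*

The proof uses three weighted ergodic theorems. They are classical in substance (see [2, 10, 19]), and we include their short proofs.

**Lemma 3.** *Let $f\in L^2$, and let $\pi$ run through a sequence of finitely supported probability vectors on $\mathbb Z$ with $\max_k\pi_k\to0$. The following limits hold in $L^2$.*

*(a) If $\sum_k|\pi_{k+1}-\pi_k|\to0$, then $\sum_k\pi_k\lambda^kU^kf\to\Pi_\lambda f$ for every $|\lambda|=1$.*

*(b) If the source is weakly mixing, and each $\pi$ is supported on an interval $J$ with $\max_k\pi_k\le C/|J|$, then $\sum_k\pi_kU^kf\to\mathbb Ef$.*

*(c) If the source is mixing, then $\sum_k\pi_kU^kf\to\mathbb Ef$.*

*Proof.* Part (a) is immediate if $\lambda Uf=f$. If $f=(\lambda U-I)f'$, summation by parts bounds the norm of the average by $\|f'\|\sum_k|\pi_{k+1}-\pi_k|$. These two kinds of functions span a dense subspace, and the averaging operators are contractions.

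For (b) and (c), assume $\mathbb Ef=0$ and put $\gamma(m)=|\langle U^mf,f\rangle|$. The squared norm of the average is at most $\sum_{k,l}\pi_k\pi_l\gamma(k-l)$. In (b), this is at most $C|J|^{-1}\sum_{|m|<|J|}\gamma(m)$, and $|J|\to\infty$. In (c), it is at most $(2D+1)\gamma(0)\max_k\pi_k+\sup_{|m|>D}\gamma(m)$ for every $D$. ∎

*Proof of Theorem 2.* Call an array of random vectors $(h_i^{(n)})_{1\le i\le n}$ *asymptotically stationary* if it is uniformly bounded and $\mathbb E|h_i^{(n)}-F_i|\to0$ in the bulk for some bounded measurable $F$. The embedded input has this property, with or without special tokens. Concatenation of coordinates and continuous tokenwise maps preserve it. It remains to show that a head preserves it. We drop the superscript $n$.

*Step 1: normalized weights.* For a regular sequence $u$ with $u_0>0$, define

$$\pi^u_k=u_k\Big/\sum_{l=1-i}^{n-i}u_l\qquad(1-i\le k\le n-i),$$

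and set $\pi^u_k=0$ for other $k$. By (2),

$$\sup_{i,n}\pi^u_k\to0\qquad(|k|\to\infty).\tag{4}$$

If also $\sum_ku_k=\infty$, each fixed $\pi^u_k$ tends to zero in the bulk. Together with (4), this gives $\max_k\pi_k^u\to0$ in the bulk. Every head in the theorem has regular weights, since a sequence of bounded variation is bounded.

*Step 2: replacing the input by a stationary one.* Let $h$ be asymptotically stationary with limit $F$. Fix a closed ball containing the values of both. Given $\delta>0$, choose a measurable $F'$ with finitely many values, all in this ball, such that $|F-F'|\le\delta$.

On the ball, the scores $\sigma_k(x,y)$ are bounded and equicontinuous, uniformly in $k$. So for every $\varepsilon>0$ there is a $C_\varepsilon$ such that replacing $(x,y)$ by $(x',y')$ changes both $e^{\sigma_k(x,y)}$ and $e^{\sigma_k(x,y)}v(y)$ by at most

$$\varepsilon+C_\varepsilon(|x-x'|+|y-y'|).$$

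Divide the numerator and denominator in (1) by $\sum_jw_{j-i}$. The numerator is then bounded, and the denominator is bounded away from zero. Hence

$$
\big|\mathrm{Head}(h)_i-\mathrm{Head}(F'_{1:n})_i\big|\le C\varepsilon+CC_\varepsilon\Big(|h_i-F'_i|+\sum_j\pi^w_{j-i}|h_j-F'_j|\Big),
$$

where $C$ is independent of $\varepsilon,\delta,i,n$.

Choose $D$ so that $\mathbb E|h_j-F_j|\le\delta$ whenever $\min(j,n-j)>D$. There are at most $2D+1$ other positions. By (4), their total weight tends to zero as $i$ moves into the bulk. Therefore

$$\limsup_{\rm bulk}\mathbb E\big|\mathrm{Head}(h)_i-\mathrm{Head}(F'_{1:n})_i\big|\le C\varepsilon+4CC_\varepsilon\delta.\tag{5}$$

The right side can be made arbitrarily small.

*Step 3: convergence on a stationary input.* We have $\mathrm{Head}(F'_{1:n})_i=Y_{i,n}(T^iX)$, where

$$
Y_{i,n}=\frac{\sum_{k=1-i}^{n-i}K_k(F'_0,F'_k)\,v(F'_k)}{\sum_{k=1-i}^{n-i}K_k(F'_0,F'_k)} .
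$$

We claim that $Y_{i,n}$ converges in probability in the bulk. If $\sum_kw_k<\infty$, both sums converge uniformly and the claim is clear. So assume $\sum_kw_k=\infty$.

Since $F'_0$ takes finitely many values, it suffices to prove convergence with the first argument of $K_k$ replaced by each fixed value $x$. For each value $y$ of $F'$, put

$$u_k=w_ke^{\langle q(x),r_k\rangle},\qquad\varphi_y(k)=e^{\langle q(x),R^k\kappa(y)\rangle},\qquad Z_y=\sum_k\pi^u_k\,\varphi_y(k)\,U^k\mathbf 1_{\{F'=y\}} .$$

The ratio in question is $\sum_yZ_yv(y)/\sum_yZ_y$. Its denominator is at least $\inf_{y,k}\varphi_y(k)>0$, so it suffices that each $Z_y$ converge in $L^2$. The sequence $u$ is within constant factors of $w$. It is thus regular and nonsummable, and $\max_k\pi_k^u\to0$.

If the head is standard, $u$ has bounded variation, so $\sum_k|\pi^u_{k+1}-\pi^u_k|\to0$. Diagonalizing $R$ and expanding the exponential shows that $\varphi_y$ is a uniform limit of finite sums $\sum_\lambda a_\lambda\lambda^k$ with $|\lambda|=1$. Lemma 3(a) gives convergence for each such sum, and hence for $\varphi_y$.

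Otherwise the head is additive, so $\varphi_y$ does not depend on $k$. In case 2 we have $\pi_k^u=O(1/n)$, and Lemma 3(b) applies. In case 3, Lemma 3(c) applies. This proves the claim.

*Step 4: conclusion.* The variables $Y_{i,n}$ are uniformly bounded, so they converge in $L^1$. By stationarity and (5), for every $\eta>0$ there is a function $G^\eta$, bounded independently of $\eta$, with

$$\limsup_{\rm bulk}\mathbb E|\mathrm{Head}(h)_i-G^\eta_i|\le\eta .$$

Stationarity gives $\|G^\eta-G^{\eta'}\|_1\le\eta+\eta'$. The $L^1$ limit of $G^\eta$ witnesses that the output of the head is asymptotically stationary. Induction over the blocks proves (3).

All quantities are bounded, so (3) and convergence of Riemann sums give

$$\mathrm{Err}_n(g,\Phi)\to\int_0^1\mathbb E\big(G(X)-\Phi(t,X)\big)^2dt=V(\Phi)+\mathbb E(G-\bar\Phi)^2.\qquad∎$$

**Discussions.** The key point is that the average over the left of a token and the average over its right have the same limit. The position determines only the proportion in which softmax combines them, and that proportion disappears from the output. DeBERTa escapes because it can prefer different keys on the two sides.

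By Fatou's lemma, blindness extends to mixtures of the sources covered by the theorem. Equation (3) also applies to the Even Token Prediction task of [13], whose answer is EOS exactly on the second half of the sequence. With a softmax readout, the mean probability of EOS is asymptotically the same on both halves. Sampled predictions therefore have expected accuracy at most $1/2+o(1)$.

Continuity is used throughout. The theorem allows LayerNorm with a positive stabilizing constant. It does not cover operations that can magnify a vanishing signal, such as argmax decoding without a margin or length-dependent scaling of the scores.

## 4 Making RPE-based Transformers Universal on All Other Inputs

We first give a sufficient condition for universality. We then meet it whenever the corresponding negative result does not apply.

### 4.1 A Sufficient Condition to Recover Position

Let $\mathcal N$ be an infinite set of lengths. A class $\Omega$ *approximates $\Phi$ along $\mathcal N$* if

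$$\inf_{g\in\Omega}\ \limsup_{n\in\mathcal N}\mathrm{Err}_n(g,\Phi)=0 .$$

For bounded arrays, write $y_i\approx y'_i$ if $n^{-1}\sum_i\mathbb E|y_i-y_i'|\to0$ along $\mathcal N$.

**Lemma 4.** *Let $\Omega$ be one of the six classes.*

*(a) If $\Omega$ approximates the clock along $\mathcal N$, it approximates every target along $\mathcal N$.*

*(b) Suppose some network in $\Omega$ has a hidden coordinate*

$$y_i\approx\alpha(i/n)\,\psi_i ,\tag{6}$$

*where $\alpha:[0,1]\to[0,\infty)$ is continuous and strictly monotone, and $\psi$ is bounded, measurable and not almost surely zero. Then $\Omega$ approximates the clock along $\mathcal N$.*

The proof is in Appendix A. Condition (6) asks for a stationary signal whose amplitude varies with position. A local average of $|y_i|$ then measures that amplitude.

### 4.2 Encodings that Satisfy the Condition

**Theorem 5.**

1. *On a source that is not weakly mixing, $\Omega_{\rm bd}$ approximates every target along all lengths.*
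2. *On a source that is not mixing, $\Omega_{\rm reg}$ approximates every target along one infinite set of lengths. Biases $b_k\le0$ suffice.*
3. *On a nonconstant source, both $\Omega_{\rm all}$ and $\Omega_{\rm DeB}$ approximate every target along all lengths. In $\Omega_{\rm all}$, biases $b_k\le|k|+O(1)$ suffice.*
4. *On every source, $\Omega_{\rm URPE}$ approximates every target along all lengths.*

The proof is in Appendix A. In part 1, the bias resonates with an eigenfrequency of the source on one side of the query only. In part 2, there may be no eigenfrequency. The head instead attends to a sparse set of offsets at which correlations persist. A thin uniform background then dilutes this signal by an amount that depends on position.

On constant sources, $\Omega_{\rm all}$ and $\Omega_{\rm DeB}$ are blind by Theorem 1. Indeed, $\mathrm{Err}_n$ is at least the empirical variance of $\Phi(i/n,X)$ over $i$, which tends to $V(\Phi)$. Combining this with Theorems 2 and 5 gives the classification.

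**Corollary 6.** *Each of the six classes is blind exactly on the sources listed in the table of Section 1, and is universal on all other sources.*

## 5 Position Identification at a Fixed Length

We now let all parameters depend on $n$. As in the synthetic tasks of [13], the input is random. Its tokens are i.i.d. from a fixed law with full support, and $|\Sigma|\ge2$. We use the normalization-free architecture of [13]:

$$
\mathrm{Attn}(h)=h+\sum_{s=1}^H\mathrm{softmax}\big(hW_Q^s(hW_K^s)^\top+B^s\big)hW_V^sW_O^s,
$$

$$
\mathrm{FFN}(h)=h+\mathrm{ReLU}(hW_1+\mathbf 1a^\top)W_2 .
$$

The output is the first coordinate. A network has *size* $\Lambda$ if $\Lambda$ bounds all its widths, its number of heads per block, and the absolute values of all parameters other than the matrices $B^s$. These matrices are input-independent but otherwise arbitrary. The *bias range* is the largest difference between two entries of one of them.

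**Theorem 7.** *Fix $0<\varepsilon<1/12$ and $0<\delta<1$. There are constants $c>0$, $\Lambda_0\ge2$ and $n_0$ such that the following hold for all $n\ge n_0$ and $\Lambda\ge\Lambda_0$.*

*(a) Every network of size $\Lambda$, bias range at most $(1-\delta)\log n$, and clock error at most $\varepsilon$ has depth at least $c\sqrt{\log n/\log\Lambda}$.*

*(b) Clock error at most $\varepsilon$ is achieved with size $\Lambda$ and depth $2\lceil\sqrt{\log n/\log\Lambda}\,\rceil+2$, using Toeplitz biases with entries in $\{0,\log2\}$.*

*(c) It is also achieved with size $\Lambda_0$ and depth one, using a three-valued Toeplitz bias of range $\log n$.*

The proof is in Appendix B. At constant size, the optimal depth is thus $\Theta(\sqrt{\log n})$ for every bias range between $\log2$ and $(1-\delta)\log n$. It drops to one at range $\log n$. By comparison, one URPE head with zero bias and a $\{0,1\}$-valued multiplier computes the clock exactly.

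The square root arises because the states can grow exponentially with depth, and each later attention layer can then amplify a small signal by that exponential factor.

## 6 Related Work

**Expressive power of Transformers with RPE.** Yun et al. [21] proved universality with absolute encodings. The closest results to ours are the constant-input obstructions of Luo et al. [13] and Furuya, de Hoop and Peyré [6, Appendix A]. The latter also uses the normalized clock as its target. Those results allow arbitrary normalized attention weights. Theorem 5(3) shows that, at this generality, constant sources are the only sources for which blindness holds. Theorem 2 shows what more can be proved when the encodings are restricted. Theorem 5(4) uses the triangular multiplier of [13].

Causal attention can reveal position through a start token [11] or through the variance of its output [4]. Those signals vanish in the bulk, in agreement with Theorem 2.

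**Long-context limits of attention.** Hahn [7] and Pasten et al. [14] bound the effect of changing a few input tokens. Step 2 of our proof is a stability argument of this kind. Xu and Fang [20] apply Birkhoff's theorem to one head with a fixed query and no relative bias. Adam-Day et al. [1] prove convergence laws for networks on random graphs by induction over the computation, a strategy also used here. These works do not characterize the sources on which an encoding can recover position.

**Ergodic theory.** Blum and Hanson [2] characterized mixing by mean convergence along all subsequences. Jones [10] treated weak mixing through subsequences of positive density. Condition (2) is the regularity condition for Nörlund means [8], and the selection of offsets in Appendix A is the usual Banach–Saks argument. Our contribution is to carry these properties through deep, content-dependent attention, and to turn each failure of them into a network that recovers position.

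## 7 Conclusion

The constant-input obstruction for RPE extends to all stationary ergodic inputs for T5, ALiBi, Shaw's encoding, Transformer-XL and RoPE. As more biases are allowed, it recedes first to weakly mixing sources, then to mixing sources, and finally to constant sources. Each boundary is exact. With length-dependent weights on i.i.d. inputs, the obstruction becomes a tight trade-off between depth and size.

One question remains open. The construction for general non-mixing sources succeeds along infinitely many lengths, which is what the classification requires. We do not determine on which of these sources a regular bias can succeed at all large lengths.

## Appendix A: Proofs of Lemma 4 and Theorem 5

### A.1 Basic operations

Each computed quantity is written to a fresh coordinate of the state. Scores are zero unless specified. A ReLU feed-forward layer can interpolate any function on a finite set, and can uniformly approximate any continuous function on a compact set [12]. The states of a fixed network are bounded independently of $n$.

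For $k\ne0$, the head with $w_0=w_k=1$ and all other weights zero returns $(h_i+h_{i+k})/2$ whenever $1\le i+k\le n$. Starting from one-hot embeddings, one block can therefore store any fixed window around $i$ and evaluate a local function $f_i$. The result is exact except at $O(1)$ boundary positions.

Zero weights are only a convenience. Adding $\eta2^{-|k|}$ to the weights of our masked heads keeps them in their classes. It changes each attention row by $O(\eta)$ in $\ell^1$, uniformly in $n$.

### A.2 Proof of Lemma 4

(a) Keep the one-hot embedding in separate coordinates while computing an approximate clock $\hat t_i$. Append a block that reads the window on which $\Phi$ depends. Its feed-forward layer approximates $\Phi$ at this window and at $\hat t_i$ clipped to $[0,1]$. Since $\Phi$ is bounded and uniformly continuous in $t$, the limiting error tends to zero with the clock error and the feed-forward error.

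(b) Compute $|y_i|$, and apply a head with weights $w_k=\mathbf 1_{\{-D<k\le0\}}$. Call its output $o_i$. By (6) and uniform continuity of $\alpha$,

$$
\limsup_{n\in\mathcal N}\frac1n\sum_i\mathbb E\big|o_i-\alpha(i/n)\,\mathbb E|\psi|\big|
\le\|\alpha\|_\infty\,\mathbb E\Big|\frac1D\sum_{k=0}^{D-1}|\psi_{-k}|-\mathbb E|\psi|\Big| .
$$

The right side tends to zero as $D\to\infty$ by the mean ergodic theorem.

Let $\rho:\mathbb R\to[0,1]$ be the inverse of $t\mapsto\alpha(t)\mathbb E|\psi|$, extended by constants outside the range of that map. It is uniformly continuous and independent of $D$. Hence the limiting clock error of $\rho(o_i)$ tends to zero as $D\to\infty$. A feed-forward layer approximates $\rho$. ∎

### A.3 Sources that are not weakly mixing

Choose $\lambda\ne1$ with $\Pi_\lambda\ne0$. By density, and by passing to a real or imaginary part, there is a real local $f$ with $\Pi_\lambda f\ne0$. Since $\Pi_\lambda1=0$, we may assume $\mathbb Ef=0$. The mean ergodic theorem gives

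$$
\frac1N\sum_{k=1-N}^{0}\mathrm{Re}(\lambda^k)\,U^kf\longrightarrow\psi:=\tfrac12(\Pi_\lambda f+\Pi_{\bar\lambda}f)\quad\text{in }L^2 .
$$

So $\psi$ is real and bounded. It is nonzero, because its two summands are equal if $\lambda=-1$ and orthogonal otherwise.

Compute $f_i$ in the first block. Then apply a head with value $f_j$ and weights

$$w_k=2+\mathrm{Re}(\lambda^k)\,\mathbf 1_{\{k\le0\}}\in[1,3].$$

The partial sums of $\lambda^k$ are bounded, so its denominator is $2n+O(1)$. Its numerator is

$$2\sum_{j=1}^nf_j+\sum_{k=1-i}^0\mathrm{Re}(\lambda^k)f_{i+k}+O(1)=i\,\psi_i+o(n)$$

in $L^2$, uniformly in $i$. Thus (6) holds with $\alpha(t)=t/2$ along all lengths. Lemma 4 proves part 1.

### A.4 Sources that are not mixing

By density, there is a real local $f$ with $\mathbb Ef=0$ and $|f|\le1$ such that $U^{-k}f$ does not tend weakly to zero as $k\to\infty$. By weak compactness, $U^{-k}f$ tends weakly to some $\psi\ne0$ along an infinite set $\mathcal K\subset\mathbb N$. Necessarily $|\psi|\le1$.

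For any positive integer $M$ and any $N\ge0$, there is a set $S\subset\mathcal K\cap(N,\infty)$ of $M$ elements with

$$\Big\|\frac1M\sum_{k\in S}U^{-k}f-\psi\Big\|_2^2\le\frac5M .\tag{7}$$

Indeed, the vectors $U^{-k}f-\psi$ have norm at most $2$ and tend weakly to zero along $\mathcal K$. Choose them one at a time so that all pairwise inner products have absolute value at most $1/M$.

We define the weights in stages. Set $w_0=1$, $w_k=0$ for $k>0$, and $n_0=0$. At stage $m\ge1$, put $M=m(n_{m-1}+1)$ and choose $S$ as in (7) with $N=n_{m-1}$. Let $s=\max S$ and $n_m=(m+1)s$, and set

$$
w_{-k}=\begin{cases}\mathbf 1_{\{k\in S\}},&n_{m-1}<k\le s,\\[2pt] M/n_m,&s<k\le n_m.\end{cases}
$$

Since $s\ge M$, all weights lie in $[0,1]$.

Apply this head to the values $f_j$ at length $n=n_m$. Consider a position $i>s$, which excludes only a fraction $1/(m+1)$ of the positions. Offsets from later stages do not occur. Offset zero and the earlier stages have total weight at most $n_{m-1}+1=M/m$. The denominator, divided by $M$, is therefore

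$$1+\frac{i-1-s}{n}+O(1/m)=1+\frac in+O(1/m).$$

The $O(1)$ boundary positions at which $f_j$ is computed incorrectly each have weight at most $1$, and $M\ge m$. So the numerator, divided by $M$, is

$$\frac1M\sum_{k\in S}f_{i-k}+\frac1n\sum_{k=s+1}^{i-1}f_{i-k}+O(1/m).$$

By (7), the first term is $\psi_i+o(1)$ in $L^2$. By the mean ergodic theorem, the second is $o(1)$ in $L^2$. Both estimates are uniform in $i$. Thus (6) holds with $\alpha(t)=1/(1+t)$ along $\mathcal N=\{n_1,n_2,\dots\}$. Lemma 4 proves part 2.

### A.5 Nonconstant sources and URPE

On a nonconstant source, some letter has probability $p\in(0,1)$. Let $z_j$ indicate that $X_j$ is this letter, and write $t=i/n$.

**DeBERTa.** Take $w\equiv1$, key and value $z_j$, and $s_k=(\log2)\mathbf 1_{\{k\le0\}}$. By the mean ergodic theorem, the output satisfies

$$y_i\approx\frac{2pt+p(1-t)}{(1+p)t+(1-t)}=\frac{p(1+t)}{1+pt}.$$

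This is strictly increasing in $t$, so (6) holds with $\psi=1$.

**Unrestricted biases.** We first turn the input into a periodic sequence. Fix an integer $P\ge2$. Use a head with value $z_j$ and weights $w_k=e^{|k|}$ on the nonpositive multiples of $P$, and zero elsewhere. Let $a(i)\in\{1,\dots,P\}$ be congruent to $i$ modulo $P$. Position $a(i)$ receives at least a fraction $1-e^{-P}>3/4$ of the attention of position $i$. A feed-forward layer can thus round the output to $\zeta_i=z_{a(i)}$ exactly.

Let $\bar\zeta=P^{-1}\sum_{j=1}^Pz_j$. In the second block, a uniform head with value $\zeta_j$ returns $\bar\zeta+O(P/n)$. Another head, with $w_k=P\,\mathbf 1_{\{P\mid k\}}$ for $k\le0$ and $w_k=1$ for $k>0$, returns

$$y_i=t\zeta_i+(1-t)\bar\zeta+O(P/n).$$

If $0<\bar\zeta<1$, then $|\zeta_i-\bar\zeta|\ge1/P$, and

$$t=\frac{y_i-\bar\zeta}{\zeta_i-\bar\zeta}+O(P^2/n).$$

Choose a continuous $[0,1]$-valued function of the three stored coordinates that equals the clipped quotient whenever the denominator has absolute value at least $1/(2P)$. A feed-forward layer approximates it arbitrarily well. Up to that approximation, the limiting clock error is at most $\Pr(\bar\zeta\in\{0,1\})$. This tends to zero as $P\to\infty$, since $\bar\zeta\to p$ in probability. Lemma 4 completes part 3.

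**URPE.** On any input, uniform attention with constant value $1$ and multiplier $c_k=\mathbf 1_{\{k\le0\}}$ returns $i/n$. Lemma 4(a) proves part 4. ∎

## Appendix B: Proof of Theorem 7

### B.1 The lower bound

Suppose the depth $L$ satisfies $L^2\log\Lambda\le c^2\log n$, where $c$ is a small constant chosen below. We show that the clock error is at least $1/12-o(1)$, uniformly over the networks in (a).

Let $p_a$ be the probability of letter $a$, and let $p_*=\min_ap_a$. For each head, put

$$\pi_{ij}=\frac{e^{B_{ij}}}{\sum_le^{B_{il}}}\le n^{-\delta},\qquad\hat p_i(a)=\sum_j\pi_{ij}\mathbf 1_{\{X_j=a\}} .$$

Set $\eta=n^{-\delta/3}$. Since $\sum_j\pi_{ij}^2\le n^{-\delta}$, Hoeffding's inequality gives

$$\Pr\big(|\hat p_i(a)-p_a|>\eta p_a\big)\le2\exp(-2p_*^2n^{\delta/3}).$$

For small $c$, the network has at most $L\Lambda\le n$ heads. By a union bound, with probability $1-o(1)$,

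$$|\log(\hat p_i(a)/p_a)|\le2\eta\quad\text{for all heads, positions and letters}.\tag{8}$$

Define deterministic reference states $\bar h^{\,l}(a)$ by starting from the embeddings and running the network with each head replaced by

$$
\frac{\sum_bp_b\,e^{\sigma(\bar h(a),\bar h(b))}\,v(\bar h(b))}{\sum_bp_b\,e^{\sigma(\bar h(a),\bar h(b))}} .\tag{9}
$$

Here $\sigma(x,y)=\langle xW_Q,yW_K\rangle$ and $v(y)=yW_VW_O$. The true head, applied to the sequence $(\bar h(X_j))_j$, returns at position $i$ the expression (9) with $a=X_i$ and with $\hat p_i(b)$ in place of $p_b$.

We use the maximum norm. Every weight matrix has operator norm at most $\Lambda^2$. Each attention or feed-forward layer thus increases a bound $M\ge1$ on the states by a factor of at most $\Lambda^6$. All true and reference states are bounded by $M=\Lambda^{12L+1}$.

Let $\Delta_l=\max_i|h_i^l-\bar h^{\,l}(X_i)|$, so that $\Delta_0=0$. Replacing true states by reference states changes a score by at most $2\Lambda^5M\Delta_l$ and a value by at most $\Lambda^4\Delta_l$. Values have norm at most $\Lambda^4M$. Changing all logits by at most $\tau$ changes their softmax by at most $2\tau$ in $\ell^1$. On the event (8), we therefore have

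$$\Delta_{l+1}\le\Lambda^{C}M^2(\Delta_l+\eta),\qquad\text{and hence}\qquad\Delta_L\le\Lambda^{C'L^2}\eta ,$$

where $C$ and $C'$ are absolute constants. Choosing $c^2\le\delta/(6C')$ gives $\Delta_L\le n^{-\delta/6}$.

Clipping the output to $[0,1]$ cannot increase the clock error. With probability $1-o(1)$, every clipped output is within $n^{-\delta/6}$ of $\varphi(X_i)$, for one deterministic function $\varphi:\Sigma\to[0,1]$. The error is thus at least

$$\mathbb E\,\frac1n\sum_{i=1}^n\big(\varphi(X_0)-i/n\big)^2-o(1)\ge\frac1{12}-o(1).$$

For large $n$ this exceeds $\varepsilon$, which proves (a).

### B.2 The upper bounds

Let $z_j$ indicate a fixed letter of probability $p$. By Hoeffding's inequality, with probability $1-o(1)$,

$$\Big|\sum_{j\le i}z_j-ip\Big|\le n^{2/3}\qquad\text{for all }i\le n .$$

We work on this event. The final outputs will always lie in $[0,1]$, so its complement contributes $o(1)$ to the error. Put

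$$m=\big\lceil\sqrt{\log n/\log\Lambda}\,\big\rceil,\qquad M=\Lambda^m,\qquad\Gamma=n^{1/m}\le M .$$

Since $m\le\lceil\sqrt{\log_2n}\,\rceil$, we have $m(\Gamma^{-1}+n^{-1/3})\to0$ uniformly in $\Lambda\ge2$.

**A small positional signal.** The first block has two heads with zero scores and value $z_j$. Both give weight $2$ to $j<i$ and weight $1$ to $j>i$. Their weights at $j=i$ are $2$ and $1$, respectively. Their outputs $y_i$ and $y'_i$ satisfy $(n+i)y_i=(n+i-1)y_i'+z_i$. Store

$$u_i=y_i-y_i'=\frac{z_i-y_i'}{n+i}=\frac{z_i-p+O(n^{-1/3})}{n(1+i/n)} .$$

In particular, $|u_i|\le1/n$.

**Large values.** The next $m$ blocks apply $x\mapsto x+(\Lambda-1)\mathrm{ReLU}(x)$ to a copy of $z_j$. This produces $Mz_j$.

**Amplification.** Let $\hat p=n^{-1}\sum_jz_j$. A head with zero bias, score $u_iz_j$ and value $Mz_j$ returns $M\theta(u_i)$, where

$$\theta(u)=\frac{\hat pe^u}{1-\hat p+\hat pe^u}=\hat p+\hat p(1-\hat p)u+O(u^2).$$

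A uniform head with the same value returns $M\hat p$. Add the difference of the two outputs to $u_i$ with coefficient

$$\frac{\Gamma-1}{Mp(1-p)}\le\frac1{p(1-p)}.$$

This performs the update

$$u_i\longmapsto\Gamma u_i\big(1+O(|u_i|+n^{-1/3})\big).$$

Repeat it for $m$ blocks. For large $n$, induction shows that $|u_i|\le2\Gamma^{m-1}/n=2/\Gamma$ before each update, because the accumulated error factor is $1+O(m(\Gamma^{-1}+n^{-1/3}))$. At the end,

$$u_i=\frac{z_i-p}{1+i/n}+o(1),$$

uniformly in $i$.

**Decoding.** The maps $t\mapsto(1-p)/(1+t)$ and $t\mapsto-p/(1+t)$ are injective on $[0,1]$ and have disjoint compact images. So one continuous function $\mathbb R\to[0,1]$ inverts both. The last block implements a piecewise linear $[0,1]$-valued approximation, accurate to $\sqrt\varepsilon/2$ on these images. Its size depends only on $p$ and $\varepsilon$. The total depth is $2m+2$ and the clock error is at most $\varepsilon/4+o(1)$. This proves (b).

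For (c), use one head with value $z_j$ and weights $2$, $n$ and $1$ for $j<i$, $j=i$ and $j>i$. Its bias range is $\log n$, and its output is

$$p+\frac{z_i-p}{2+i/n}+o(1).$$

The feed-forward layer of the same block decodes $i/n$ as above. ∎
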